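# Uniform multiplier rules of optimal size for robust multiobjective fractional semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study uncertain semi-infinite programs with convex constraints and $p$ convex–concave ratios as objectives. Sun, Feng and Teo characterized their robust $\epsilon$-weakly efficient solutions by multipliers that depend on the solution and on $\epsilon$. Under the same hypotheses, we show that one finite list of multipliers serves all solutions and all $\epsilon$, provided that the tolerance is increased by $\delta$ and the objective values minus $\epsilon$ lie in $[\delta,R]$. Up to a factor depending only on $p$, the list has at most
$$\min\Big\{R/\delta,\ \sqrt{(R/\delta)(1+\ln\kappa)}\Big\}^{p-1}$$
members, where $\kappa$ is the supremum of the quotients of two denominators on the feasible set. This bound is optimal in the worst case, jointly in $\delta$ and $\kappa$. Letting $\delta$ vary gives a necessary and sufficient optimality condition. If the feasible set is bounded and the numerators are positive on it, the closedness part of the constraint qualification is not needed. Finite duality and saddle point theorems follow.

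**Keywords** Robust optimization · Multiobjective fractional programming · Approximate efficient solutions · Uniform multiplier rules

## 1 Introduction

Objectives that measure cost per unit of output are ratios, and a standard way to handle them is the parametric method of Dinkelbach [1]. When the constraints are uncertain, robust optimization [2] requires them to hold in every scenario. For a single ratio, robust approximate solutions were characterized by Lee and Lee [3] and, with infinitely many constraints, by Zeng et al. [4].

Sun, Feng and Teo [5] treated several ratios. Their main result [5, Theorem 3.1] assumes that a characteristic cone of the constraints is closed and convex. It states that a feasible point is robust $\epsilon$-weakly efficient exactly when it satisfies a multiplier rule with approximate subdifferentials. For linear programs, Goberna et al. [6] showed that a cone condition of this kind is also necessary for robust duality to hold for every objective. Moustaid and Dali [7] characterized approximate efficiency in semi-infinite fractional programs under a closedness condition. Moustaid et al. [8] gave sequential conditions for fractional programs that need no qualification. Recently, Caro and Hantoute [9] obtained multiplier rules for infinite convex programs over arbitrary index sets.

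These results are pointwise: a new solution calls for new multipliers, and hence for new indices and scenarios. A multiobjective problem usually has a continuum of solutions. It is therefore natural to ask how many multipliers are needed to certify all of them to an accuracy $\delta$.

Approximation theory gives two partial answers. The grid argument of Papadimitriou and Yannakakis [10] leads to the order $\delta^{-(p-1)}$. For convex objectives one can exploit convex combinations, as in Diakonikolas and Yannakakis [11]. The theorems of Dudley [12] and of Bronshtein and Ivanov [13] then give the order $\delta^{-(p-1)/2}$; see Ararat et al. [14] for an algorithmic version. With different denominators, however, the upper image of a fractional problem need not be convex. Applying [12, 13] in the $2p$-dimensional space of numerators and denominators does not improve on the grid.

In this paper we determine the worst-case order for fractional problems. Our contributions are as follows.

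- Under the hypotheses of [5, Theorem 3.1], and for objective levels in a bounded range, the multipliers can be fixed before the solution and the tolerance are known. At the price of an extra tolerance $\delta$, the rule reduces to $p+1$ linear equations in nonnegative unknowns (Theorem 3.1).
- The convex exponent $(p-1)/2$ remains valid whenever the quotients of the denominators are bounded on the feasible set. Their bound $\kappa$ enters only through $\ln\kappa$. The estimate does not depend on the number of variables, the index set or the uncertainty sets.
- The estimate is sharp up to a factor depending on $p$ (Theorem 3.2). In particular, the worst-case order rises to that of the grid when $\ln\kappa$ reaches $R/\delta$. The extra tolerance cannot be removed.
- For a bounded feasible set with positive numerators, closedness of the cone can be dropped. Its convexity can be dropped too if several scenarios per constraint are admitted (Corollary 3.1).

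For a common denominator the order is the classical one. To our knowledge, the exponent for different denominators and the dependence on $\kappa$ are new. The proof groups certificates by a combination of position and normal, an idea taken from Minty [15] and from [12, 13]. It then averages each group by a minimax argument of the kind used to extend monotone sets [15, 16]. The new step is to replace the normal by a logarithm of the quotient of weights and denominators.

Section 2 fixes the notation. Section 3 proves the optimality conditions and their sharpness. Section 4 treats duality and saddle points, and Section 5 concludes.

## 2 Preliminaries

Products of vectors and the relations $\le$ and $<$ are understood componentwise, and $\not<$ is the negation of $<$. We write $\mathbf 1=(1,\dots,1)$, $\mathbf e_i$ for the unit vectors, and $\Delta_k$ for the unit simplex of $\mathbb R^k$. The set $\mathbb R^{(T)}_+$ consists of the nonnegative families $(\eta_t)_{t\in T}$ with finite support. The indicator function of a set $D$ is $\iota_D$. For a convex function $\psi$, the conjugate is $\psi^*$, and for $\alpha\ge0$,
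$$\partial_\alpha\psi(\bar x)=\{\xi \mid \psi(x)\ge\psi(\bar x)+\langle\xi,x-\bar x\rangle-\alpha\ \text{ for all }x\}.$$

We use two standard facts. In both, $D\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\psi_1,\dots,\psi_k:\mathbb R^n\to\mathbb R$ are convex.

**Lemma 2.1** ([17, Theorem 16.4], [18, Theorem XI.3.1.1]) *Put $\psi_0=\iota_D$ and $\psi=\sum_{j=0}^k\psi_j$. Then $\operatorname{epi}\psi^*=\sum_{j=0}^k\operatorname{epi}\psi_j^*$. For $\bar x\in D$ and $\alpha\ge0$, the set $\partial_\alpha\psi(\bar x)$ is the union of the sets $\sum_{j=0}^k\partial_{\alpha_j}\psi_j(\bar x)$ over all $\alpha_j\ge0$ with sum $\alpha$.*

**Lemma 2.2** [17, Theorem 21.1] *If no $x\in D$ satisfies $\psi_j(x)<0$ for all $j=1,\dots,k$, then $\sum_{j=1}^k\theta_j\psi_j\ge0$ on $D$ for some $\theta\in\Delta_k$.*

In particular, let $d^1,\dots,d^k$ be vectors such that every $b\ge0$ satisfies $\langle d^j,b\rangle\ge0$ for some $j$. Then some convex combination of the $d^j$ is nonnegative.

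We now state the problem. Let $C\subseteq\mathbb R^n$ be closed and convex, let $T$ be an index set, and let $V_t\subseteq\mathbb R^q$, $t\in T$, be nonempty. Put $V=\prod_{t\in T}V_t$. Consider
$$\text{(UMFP)}\qquad\min_{x\in C}\Big\{r(x):=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\ \Big|\ h_t(x,v_t)\le0,\ t\in T\Big\},$$
where $v_t\in V_t$ is uncertain. Its robust feasible set is
$$F=\{x\in C\mid h_t(x,v_t)\le0\text{ for all }v_t\in V_t,\ t\in T\}.$$
As in [5], the functions $f_i$, $-g_i$ and $h_t(\cdot,v_t)$ are finite and convex on $\mathbb R^n$, the set $F$ is nonempty, and $f=(f_i)\ge0$ and $g=(g_i)>0$ on $F$. We define
$$\kappa=\sup\{g_i(x)/g_k(x)\mid x\in F,\ 1\le i,k\le p\}\in[1,\infty]$$
and
$$\Phi(s,\kappa)=\min\big\{s,\sqrt{s(1+\ln\kappa)}\big\},\qquad s\ge1.$$

A *multiplier* is a pair $m=(\eta,v)\in\mathbb R_+^{(T)}\times V$. It defines the convex function $H_m=\sum_t\eta_th_t(\cdot,v_t)$, which is nonpositive on $F$. The characteristic cone is
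$$K=\bigcup_m\operatorname{epi}H_m^*+\operatorname{epi}\iota_C^*.$$
By Lemma 2.1, $(\xi,\beta)\in K$ exactly when $\langle\xi,\cdot\rangle-\beta\le H_m$ on $C$ for some $m$. Since $\iota_F=\sup_m(H_m+\iota_C)$, [17, Theorem 16.5] gives $\operatorname{cl}\operatorname{co}K=\operatorname{epi}\iota_F^*$.

## 3 Uniform robust approximate optimality conditions

We begin with the solution concept, the qualification conditions and the multiplier rule.

**Definition 3.1** [5] Let $\epsilon\in\mathbb R^p_+$. A point $\bar x\in F$ is *robust $\epsilon$-weakly efficient* if no $x\in F$ satisfies $r(x)<r(\bar x)-\epsilon$.

**Definition 3.2** Condition (RCQC) of [5, 19] holds if $K$ is closed and convex. Condition (B) holds if $K$ is convex, $F$ is bounded and $f>0$ on $F$.

**Definition 3.3** Let $\mathcal M=(m^1,\dots,m^N)$, $N\ge1$, be a list of multipliers $m^j=(\eta^j,v^j)$. Let $\bar x\in F$, $\epsilon\in\mathbb R_+^p$ and $\mu=r(\bar x)-\epsilon\ge0$. The pair $(\bar x,\epsilon)$ *satisfies the rule over $\mathcal M$* if there are weights $(\lambda,\theta)\in\Delta_p\times\mathbb R^N_+$ and numbers $\epsilon_i',\epsilon_i'',\epsilon_{jt},\epsilon^c\ge0$ such that
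$$0\in\sum_{i=1}^p\Big(\partial_{\epsilon_i'}(\lambda_if_i)(\bar x)+\partial_{\epsilon_i''}(-\lambda_i\mu_ig_i)(\bar x)\Big)+\sum_{j,t}\partial_{\epsilon_{jt}}\big(\theta_j\eta^j_th_t(\cdot,v^j_t)\big)(\bar x)+\partial_{\epsilon^c}\iota_C(\bar x)\tag{1}$$
and
$$\sum_{i=1}^p(\epsilon_i'+\epsilon_i'')+\sum_{j,t}\epsilon_{jt}+\epsilon^c-\sum_{i=1}^p\lambda_i\epsilon_ig_i(\bar x)=\sum_{j=1}^N\theta_jH_{m^j}(\bar x).\tag{2}$$
The double sums run over the pairs with $\eta_t^j>0$.

In these terms, [5, Theorem 3.1] says the following. Under (RCQC) and $\mu\ge0$, the point $\bar x$ is robust $\epsilon$-weakly efficient if and only if $(\bar x,\epsilon)$ satisfies the rule over a one-element list, which may depend on $\bar x$ and $\epsilon$.

The first two lemmas are routine. Part (a) below is the robust Farkas lemma used in [5, 19].

**Lemma 3.1** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex. Suppose that* (a) (RCQC) *holds and $\psi\ge0$ on $F$, or that* (b) (B) *holds and $\psi>0$ on $F$. Then $\psi+H_m\ge0$ on $C$ for some multiplier $m$.*

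*Proof* Let $\alpha=\inf_F\psi\ge0$. By Lemma 2.1, there is $(\xi,\beta)\in\operatorname{epi}\iota_F^*$ with $\psi+\langle\xi,\cdot\rangle-\beta-\alpha\ge0$ on $\mathbb R^n$. It suffices to show that $(\xi,\beta+\alpha)\in K$.

In case (a) this follows from $K=\operatorname{epi}\iota_F^*$. In case (b), $F$ is compact, so $\alpha>0$ and $\iota_F^*$ is finite and continuous. The point is then interior to $\operatorname{epi}\iota_F^*=\operatorname{cl}K$, and so it belongs to the convex set $K$. □

**Lemma 3.2** *In Definition 3.3, the rule holds with weights $(\lambda,\theta)$ if and only if*
$$\Theta(x):=\langle\lambda,f(x)-\mu g(x)\rangle+\sum_j\theta_jH_{m^j}(x)\ge0\quad\text{for all }x\in C.\tag{3}$$
*In that case $\bar x$ is robust $\epsilon$-weakly efficient.*

*Proof* Equation (2) says that the errors in (1) add up to $\alpha:=\Theta(\bar x)$. By Lemma 2.1, the rule is therefore equivalent to $\alpha\ge0$ and $0\in\partial_\alpha(\Theta+\iota_C)(\bar x)$, which is (3). A point $x\in F$ with $r(x)<\mu$ would have $\Theta(x)<0$. □

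The next lemma is the main step. Let $R,\delta>0$ and $\kappa<\infty$. Put
$$L=\ln(1+p\kappa^2),\qquad Q(\delta)=p\,\Big\lceil\sqrt{RL/(2\delta)}\Big\rceil^{p-1}.$$
Let $\Gamma$ be the set of triples $\gamma=(\mu,b,u)\in[0,R]^p\times[1,\kappa]^p\times[0,1]^p$ with $\max_iu_i=1$. To each triple we attach two vectors of $\mathbb R^{2p}$,
$$c_\gamma=(ub,\ ub\mu),\qquad z_\gamma=\big(-(\mu-\delta\mathbf 1)b,\ b\big).$$
Here $\mu$ represents an objective level, $b$ a vector of denominators, and $ub$ a vector of weights.

**Lemma 3.3** *The set $\Gamma$ can be partitioned into at most $Q(\delta)$ classes such that any two members $\gamma,\gamma'$ of one class, equal or not, satisfy*
$$\langle c_\gamma,z_{\gamma'}\rangle+\langle c_{\gamma'},z_\gamma\rangle\ge0.\tag{4}$$

*Proof* Put $\rho=1/(p\kappa^2)$ and $\ell=\sqrt{8R\delta/L}$. Define the increasing function
$$w:[0,1]\to[0,R],\qquad w(a)=\frac RL\ln\Big(1+\frac a\rho\Big).$$
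Partition $[-R,R]$ into $\lceil2R/\ell\rceil=\lceil\sqrt{RL/(2\delta)}\rceil$ intervals of length at most $\ell$. Classify $\gamma$ by the least index $k$ with $u_k=1$ and by the intervals containing the $p-1$ numbers $\mu_i-w(u_i)$, $i\ne k$. This gives at most $Q(\delta)$ classes.

Let $\gamma$ and $\gamma'$ be in one class. The left side of (4) equals $\sum_ib_ib_i'E_i$, where
$$E_i=(u_i-u_i')(\mu_i-\mu_i')+\delta(u_i+u_i').$$
Since $u_k=u'_k=1$, we have $E_k=2\delta$.

Fix $i\ne k$. By symmetry we may assume that $s:=w(u_i)-w(u_i')\ge0$. The classification gives $\mu_i-\mu_i'\ge s-\ell$. Moreover, $(u_i+\rho)/(u_i'+\rho)=e^{Ls/R}$, so
$$0\le u_i-u_i'=(u_i+u_i'+2\rho)\tanh\frac{Ls}{2R}\le(u_i+u_i'+2\rho)\frac{Ls}{2R}.$$
Since $s\max\{\ell-s,0\}\le\ell^2/4$, it follows that
$$(u_i-u_i')(\mu_i-\mu_i')\ge-(u_i+u_i'+2\rho)\frac{L\ell^2}{8R}=-\delta(u_i+u_i'+2\rho).$$
Hence $E_i\ge-2\rho\delta$. All products $b_ib_i'$ lie in $[1,\kappa^2]$, and therefore
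$$\sum_ib_ib_i'E_i\ge2\delta-2(p-1)\kappa^2\rho\delta\ge0.\qquad\square$$

**Lemma 3.4** *Let $A$ be a nonempty subset of one class. There is $c\in\operatorname{cl}\operatorname{co}\{c_\gamma\mid\gamma\in A\}$ with $\langle c,z_\gamma\rangle\ge0$ for all $\gamma\in A$. The same holds with the vectors $c_\gamma$ and $z_\gamma$ interchanged.*

*Proof* The closed convex hull is compact, so by the finite intersection property we may assume that $A$ is finite. Let $z=\sum_\gamma\beta_\gamma z_\gamma$ be a convex combination. By (4), $\sum_\gamma\beta_\gamma\langle c_\gamma,z\rangle\ge0$, so $\langle c_\gamma,z\rangle\ge0$ for some $\gamma$. Now apply Lemma 2.2 to the functions $\langle c_\gamma,\cdot\rangle$ on $\operatorname{co}\{z_\gamma\mid\gamma\in A\}$. The second assertion follows from the symmetry of (4). □

Call $(\lambda,\nu)\in\mathbb R^p_+\times\mathbb R^p_+$ a *cut* if $\lambda\ne0$ and $\langle\lambda,f\rangle\ge\langle\nu,g\rangle$ on $F$. Put
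$$M=\{\mu\in[0,R]^p\mid\text{no }x\in F\text{ satisfies }r(x)<\mu\}.$$
For $\mu\in M$, Lemma 2.2 applied to the functions $f_i-\mu_ig_i$ on $F$ gives a cut of the form $(\lambda,\lambda\mu)$. We set $Q(\delta)=\infty$ if $\kappa=\infty$.

**Lemma 3.5** *There is a set of at most*
$$N_0(\delta)=\min\{(1+R/\delta)^{p-1},\ p\,2^{p-1}Q(\delta)\}$$
*cuts with the following property. For every $\mu\in M$ with $\mu\ge\delta\mathbf 1$, some convex combination $(\lambda,\nu)$ of them satisfies $\nu\ge\lambda(\mu-\delta\mathbf 1)$.*

*Proof* The first bound is the grid argument of [10]. On each line parallel to the last axis that meets $M\cap\delta\mathbb Z^p$, keep the highest point $\mu^\circ$ of this set and choose a cut $(\lambda,\lambda\mu^\circ)$. Rounding $\mu\in M$ down to the grid gives a point of $M$. Hence some kept point satisfies $\mu^\circ\ge\mu-\delta\mathbf 1$.

For the second bound, let $\kappa<\infty$, and let $\Gamma_0$ consist of those $\gamma\in\Gamma$ for which $c_\gamma$ is a cut. Given $\mu\in M$ and $b\in[1,\kappa]^p$, a cut $(\lambda,\lambda\mu)$ can be scaled so that $\max_i\lambda_i/b_i=1$. Thus $(\mu,b,u)\in\Gamma_0$ for some $u$.

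Apply Lemma 3.4 to each nonempty intersection of $\Gamma_0$ with a class. Each resulting vector $(\lambda,\nu)$ is a limit of convex combinations of cuts and has $\sum_i\lambda_i\ge1$, so it is a cut. We obtain a set $\mathcal C$ of at most $Q(\delta)$ cuts such that, for every $\mu\in M$ and $b\in[1,\kappa]^p$,
$$\langle\nu,b\rangle\ge\langle\lambda(\mu-\delta\mathbf 1),b\rangle\quad\text{for some }(\lambda,\nu)\in\mathcal C.\tag{5}$$

We next enlarge $\mathcal C$ to cover all $b\ge0$. For $(\lambda,\nu)\in\mathcal C$, an index $k$ and a set $J\subseteq\{1,\dots,p\}\setminus\{k\}$, put
$$\nu^{k,J}=\nu+\sum_{i\in J}\nu_i(\kappa^{-1}\mathbf e_k-\mathbf e_i)\ge0.$$
Since $g_k/\kappa\le g_i$ on $F$, the pair $(\lambda,\nu^{k,J})$ is a cut. There are at most $p2^{p-1}Q(\delta)$ such pairs.

Let $\mu\in M$ with $\mu\ge\delta\mathbf 1$, and let $b\ge0$ be nonzero. Scale $b$ so that $\max_ib_i=b_k=\kappa$. Put $J=\{i\mid b_i<1\}$ and $\tilde b_i=\max\{b_i,1\}$. The cut given by (5) for $\mu$ and $\tilde b$ satisfies
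$$\langle\nu^{k,J},b\rangle=\langle\nu,\tilde b\rangle\ge\langle\lambda(\mu-\delta\mathbf 1),\tilde b\rangle\ge\langle\lambda(\mu-\delta\mathbf 1),b\rangle.$$
So every $b\ge0$ has a nonnegative inner product with one of the vectors $\nu^{k,J}-\lambda(\mu-\delta\mathbf 1)$. By Lemma 2.2, a convex combination of these vectors is nonnegative. □

We can now prove the main result.

**Theorem 3.1** *Suppose that* (RCQC) *or* (B) *holds, and let $R>0$. For each $\delta\in(0,R]$ there are a list $\mathcal M_\delta=(m^1,\dots,m^N)$ and vectors $(\lambda^j,\nu^j)\in\Delta_p\times\mathbb R^p_+$, $j=1,\dots,N$, with*
$$N\le c_p\,\Phi(R/\delta,\kappa)^{p-1},\tag{6}$$
*where $c_p$ depends only on $p$, such that the following holds. For all $\bar x\in F$ and $\epsilon\in\mathbb R^p_+$ with $0<\bar\mu:=r(\bar x)-\epsilon\le R\mathbf 1$, these statements are equivalent:*

(i) *$\bar x$ is a robust $\epsilon$-weakly efficient solution of* (UMFP).

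(ii) *For every $\delta\in(0,\min_i\bar\mu_i]$, there is a solution of the linear system*
$$\sum_{j=1}^N\theta_j\big(\nu^j-\lambda^j(\bar\mu-\delta\mathbf 1)\big)=0,\qquad\theta\in\Delta_N.\tag{7}$$

(iii) *For every $\delta\in(0,\min_i\bar\mu_i]$, the pair $(\bar x,\epsilon+\delta\mathbf 1)$ satisfies the rule over $\mathcal M_\delta$.*

*In* (iii), *one may use any solution $\theta$ of* (7) *together with $\lambda=\sum_j\theta_j\lambda^j$. This solution can be chosen with at most $p+1$ nonzero entries.*

*Proof* Fix $\delta$ and put $\tau=\delta/(2R)$. Take the cuts of Lemma 3.5 for the accuracy $\delta/2$, and replace each $(\lambda,\nu)$ by $(\lambda,(1-\tau)\nu)$. Add the $p$ cuts $(\mathbf e_i,0)$, and scale every cut so that its first component lies in $\Delta_p$. Denote the results by $(\lambda^j,\nu^j)$. Then $N\le p+N_0(\delta/2)$. This gives (6), because $R/\delta\ge1$ and $L\le\ln(1+p)+2\ln\kappa$.

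The convex function $\langle\lambda^j,f\rangle-\langle\nu^j,g\rangle$ is at least $\tau\langle\lambda^j,f\rangle$ on $F$. It is thus nonnegative there, and positive under (B). By Lemma 3.1, there are multipliers $m^j$ with
$$\langle\lambda^j,f\rangle-\langle\nu^j,g\rangle+H_{m^j}\ge0\quad\text{on }C,\qquad j=1,\dots,N.\tag{8}$$
This defines $\mathcal M_\delta$ without reference to $\bar x$ or $\epsilon$.

(i) ⇒ (ii). We have $\bar\mu\in M$. Put $\mu'=\bar\mu-\delta\mathbf 1\ge0$. If some $\mu_i'=0$, the cut $(\mathbf e_i,0)$ alone solves (7). Otherwise, Lemma 3.5 gives a nonzero nonnegative combination $(\lambda,\nu)$ of our cuts with
$$\nu\ge(1-\tau)\lambda\big(\bar\mu-\tfrac\delta2\mathbf 1\big)\ge\lambda\mu'.$$
Add $\sum_i(\nu_i/\mu_i'-\lambda_i)(\mathbf e_i,0)$, whose coefficients are nonnegative. The new combination satisfies $\nu=\lambda\mu'$, and normalizing its coefficients gives (7). By Carathéodory's theorem in $\mathbb R^p$, at most $p+1$ coefficients are needed.

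(ii) ⇒ (iii). Multiply (8) by $\theta_j$ and sum over $j$. By (7), the result is (3) with $\mu=\bar\mu-\delta\mathbf 1$ and $\lambda=\sum_j\theta_j\lambda^j$. Now use Lemma 3.2.

(iii) ⇒ (i). If $r(x)<\bar\mu$ for some $x\in F$, then $r(x)<\bar\mu-\delta\mathbf 1$ for small $\delta$. This contradicts Lemma 3.2. □

**Remark 3.1** Under (RCQC), the pointwise rule of [5, Theorem 3.1] is the limit case $\delta\downarrow0$. Indeed, a cluster point $\lambda$ of the weights in (iii) satisfies $\langle\lambda,f-\bar\mu g\rangle\ge0$ on $F$, and Lemmas 3.1 and 3.2 apply. If $\bar\mu\ge0$ has a zero entry $\bar\mu_i$, then (i) is automatic and $\lambda=\mathbf e_i$ serves.

If each $V_t$ is convex and each $h_t(x,\cdot)$ is concave, the terms in (iii) merge explicitly into one multiplier. Take $\bar\eta=\sum_j\theta_j\eta^j$, and $\bar v_t=\sum_j\theta_j\eta_t^jv_t^j/\bar\eta_t$ whenever $\bar\eta_t>0$. Then $H_{(\bar\eta,\bar v)}\ge\sum_j\theta_jH_{m^j}$, so (3) is preserved.

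**Corollary 3.1** *Let $F$ be bounded and $f>0$ on $F$, with no assumption on $K$. Regard every pair $(t,v)$ with $v\in V_t$ as a separate constraint. Then the conclusions of Theorem 3.1 hold for this system, and $\mathcal M_\delta$ can be chosen to involve at most $(n+1)c_p\Phi(R/\delta,\kappa)^{p-1}$ pairs.*

*Proof* The new system has the same feasible set and no uncertainty. Its functions $H_m$ are linear in $\eta$, so its cone is convex and (B) holds. By Lemma 2.1 and Carathéodory's theorem for cones in $\mathbb R^{n+1}$, each multiplier in Lemma 3.1 needs at most $n+1$ nonzero entries. □

**Example 3.1** (a) Let $n=p=1$, $C=\mathbb R$, $h_t(x,v_t)=x^2$, $f(x)=1+x$ and $g=1$. Then $F=\{0\}$ and (B) holds. At $\bar x=0$ and $\epsilon=0$, inequality (3) reads $x+\eta x^2\ge0$ on $\mathbb R$, which fails for every $\eta$. So the conclusion of [5, Theorem 3.1] fails. Statement (iii) holds, since $x+\delta+x^2/(4\delta)\ge0$.

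(b) Let $F=[0,1]$, $f(x)=(2x,2-2x)$ and $g(x)=(1+x,2-x)$. The upper image $r(F)+\mathbb R^2_+$ contains $(0,1)$ and $(1,0)$ but not their midpoint. Thus it can be nonconvex for affine data with $\kappa=2$.

We now show that (6) is optimal, even when arbitrary weights $(\lambda,\theta)$ are allowed. We use the familiar device of infeasible points whose midpoints are feasible; compare the hiding sets of [20].

**Theorem 3.2** *Let $p\ge2$, $0<\delta\le R$ and $\kappa_0\in[1,\infty]$. There is an instance of* (UMFP) *with $n=2p$, linear $f_i,g_i,h_t$, singleton sets $V_t$ and $\kappa\le\kappa_0$, which satisfies both* (RCQC) *and* (B) *and has the following property. Suppose that $(\bar x,\delta\mathbf 1)$ satisfies the rule over a list $\mathcal M$ for every robust $0$-weakly efficient $\bar x$ with $\delta\mathbf 1\le r(\bar x)\le R\mathbf 1$. Then the length of $\mathcal M$ is at least*
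$$\big(\Phi(R/\delta,\kappa_0)/(216p^2)\big)^{p-1}.$$

*Proof* By scaling $f$, we may assume that $R=3$. For a parameter $\omega\ge1$, write $x=(a,b)\in\mathbb R^p\times\mathbb R^p$ and set $f(x)=a$, $g(x)=b$,
$$C=\{(a,b)\mid e^{1-\omega}\le b_i\le e^{\omega-1},\ b_i/4\le a_i\le3b_i\text{ for all }i\},$$
$$T=\Big\{t\in[-1,1]^p\ \Big|\ \sum_it_i=0\Big\},\qquad h_t(a,b)=\sum_i\big(e^{-(\omega-1)t_i}b_i-e^{-\omega t_i}a_i\big).$$
Then $\kappa\le e^{2(\omega-1)}$, the cone $K$ is convex, and (B) holds.

To see that $K$ is closed, let $x^{\rm s}=(3\cdot\mathbf 1,\mathbf 1)\in C$, and let $G$ be the compact convex hull of the gradients of the $h_t$. Every $\xi\in G$ satisfies $\langle\xi,x^{\rm s}\rangle<0$. The elements of $K$ have the form $(s\xi,0)+(\zeta,\beta)$ with $s\ge0$, $\xi\in G$ and $(\zeta,\beta)\in\operatorname{epi}\iota_C^*$. Since $\langle\zeta,x^{\rm s}\rangle-\beta\le0$, the numbers $s$ stay bounded along any convergent sequence in $K$. Passing to a subsequence shows that the limit lies in $K$. So (RCQC) holds.

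If $\delta>1/(36p)$, the asserted bound is less than one, and the instance with $\omega=1$ will do. Otherwise put
$$\tau=3\delta,\qquad\omega=\min\Big\{1+\tfrac12\ln\kappa_0,\ \frac1{12p\tau}\Big\},\qquad d=\sqrt{12p\tau/\omega}.$$
Then $\omega\ge1$, $\kappa\le\kappa_0$, $\omega d\le1$ and $\tau\le\tau\omega\le1/24$. Also, $1/d\ge\Phi(3/\delta,\kappa_0)/(108p)$.

For $y\in T$, let $a_i^y=e^{\omega y_i}$ and $b_i^y=e^{(\omega-1)y_i}$. Both $x^y=(a^y,b^y)$ and $\tilde x^y=((1-\tau)a^y,b^y)$ belong to $C$. For $\zeta\in\mathbb R^p$ with $\sum_i\zeta_i=0$, put
$$S(\zeta)=\sum_ie^{\omega\zeta_i}=p+\sum_i\big(e^{\omega\zeta_i}-1-\omega\zeta_i\big)\ge p.$$
Convexity gives $e^{(\omega-1)s}\le(1-1/\omega)e^{\omega s}+1/\omega$ for all real $s$. Hence
$$\omega h_t(x^y)\le p-S(y-t),\qquad\omega h_t(\tilde x^y)\le p-(1-\tau\omega)S(y-t).\tag{9}$$
In particular $x^y\in F$, and $r_i(x^y)=e^{y_i}\in[\delta,3]$. Any $x\in C$ with $r(x)<r(x^y)$ has $h_y(x)>0$. So $x^y$ is robust $0$-weakly efficient.

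By hypothesis, (3) holds with $\mu=r(x^y)-\delta\mathbf 1$. Since $3e^{y_i}>1$, we have $r(\tilde x^y)<\mu$. Evaluating (3) at $\tilde x^y$ shows that
$$H_m(\tilde x^y)>0\quad\text{for some }m\text{ in }\mathcal M.\tag{10}$$

Now let $y,y'\in T$ with $\|y-y'\|_\infty\ge2d$, and let $t\in T$. One of $y-t$ and $y'-t$ has an entry of modulus at least $d$. The function $e^s-1-s$ increases as $s$ moves away from zero, and it is at least $s^2/3$ on $[-1,1]$. Therefore
$$S(y-t)+S(y'-t)\ge2p+\omega^2d^2/3=2p(1+2\tau\omega).$$
Since $(1-\tau\omega)(1+2\tau\omega)\ge1$, (9) gives $h_t(\tilde x^y)+h_t(\tilde x^{y'})\le0$. Thus the midpoint of $\tilde x^y$ and $\tilde x^{y'}$ lies in $F$. Each $H_m$ is linear and nonpositive on $F$, so no $m$ satisfies (10) for both $y$ and $y'$.

Finally, let $y_1,\dots,y_{p-1}$ range over the multiples of $2d$ in $[0,1/(p-1)]$, and put $y_p=-\sum_{i<p}y_i$. This gives at least $(2pd)^{-(p-1)}$ points of $T$ that require distinct multipliers. The bound on $1/d$ finishes the proof. □

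**Remark 3.2** For finite $\kappa_0$, the same instance serves all small $\delta$. It also shows that the extra tolerance in Theorem 3.1 is unavoidable. Suppose that $(x^y,0)$ satisfies the rule over some list. By (9), $h_t(x^y)<0$ for $t\ne y$, so (3) at $x^y$ shows that only the index $y$ can carry positive weight. By (3) at $\tilde x^y$, it does. As $T$ is uncountable, no countable family of multipliers gives the exact rule at all solutions.

## 4 Finite duality and saddle point theorems

Theorem 3.1 yields a dual problem with finitely many variables. In Theorems 4.1 and 4.2 we assume (RCQC) or (B), fix $0<\delta\le R$, and use the data satisfying (8). Consider
$$\text{(FD)}\qquad\max\Big\{\mu\ \Big|\ \mu\in\mathbb R_+^p,\ \theta\in\Delta_N,\ \sum_j\theta_j(\nu^j-\lambda^j\mu)=0\Big\}$$
and the vector Lagrangian
$$\mathcal L_\mu(x,\theta)=f(x)-\mu g(x)+\sum_j\theta_jH_{m^j}(x)\mathbf 1.$$

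**Definition 4.1** A feasible pair $(\mu',\theta')$ of (FD) is *$\epsilon$-weakly efficient* if no feasible pair $(\mu,\theta)$ satisfies $\mu'+\epsilon<\mu$.

**Theorem 4.1** (weak duality) *If $x\in F$ and $(\mu,\theta)$ is feasible for* (FD), *then $r(x)\not<\mu$.*

*Proof* Summing (8) with the weights $\theta_j$ gives (3) with $\lambda=\sum_j\theta_j\lambda^j$. Hence $\langle\lambda,f(x)-\mu g(x)\rangle\ge0$. □

**Theorem 4.2** (strong duality and saddle points) *Let $\bar x$ be robust $\epsilon$-weakly efficient, with $\delta\mathbf 1\le r(\bar x)-\epsilon\le R\mathbf 1$. Put $\hat\epsilon=\epsilon+\delta\mathbf 1$, $\mu=r(\bar x)-\hat\epsilon$ and $\bar\epsilon=\hat\epsilon\,g(\bar x)$. There is $\bar\theta\in\Delta_N$ with at most $p+1$ nonzero entries such that $(\mu,\bar\theta)$ is $\hat\epsilon$-weakly efficient for* (FD) *and*
$$\mathcal L_\mu(x,\bar\theta)+\bar\epsilon\not<\mathcal L_\mu(\bar x,\bar\theta)\not<\mathcal L_\mu(\bar x,\theta)-\bar\epsilon\qquad\text{for all }x\in C,\ \theta\in\mathbb R^N_+.$$

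*Proof* Take $\bar\theta$ from (7). Then $(\mu,\bar\theta)$ is feasible, and its $\hat\epsilon$-weak efficiency follows from Theorem 4.1 because $\mu+\hat\epsilon=r(\bar x)$.

Let $\lambda=\sum_j\bar\theta_j\lambda^j$. By (3), $\langle\lambda,\mathcal L_\mu(\cdot,\bar\theta)\rangle\ge0$ on $C$. Since $\bar x\in F$, we also have $\mathcal L_\mu(\bar x,\theta)\le\bar\epsilon$ for all $\theta\ge0$. Hence
$$\langle\lambda,\mathcal L_\mu(x,\bar\theta)+\bar\epsilon\rangle\ge\langle\lambda,\mathcal L_\mu(\bar x,\bar\theta)\rangle\ge0\ge\langle\lambda,\mathcal L_\mu(\bar x,\theta)-\bar\epsilon\rangle,$$
which excludes both strict inequalities. □

The symmetry of (4) gives a primal counterpart, which needs no constraint qualification. It provides an analogue for ratios of the convex Pareto sets of [11].

**Theorem 4.3** *Let $F$ be bounded, $r\le R\mathbf 1$ on $F$, and $\delta>0$. There is a set $X\subseteq F$ of at most $Q(\delta)$ points such that, for every $x\in F$, some $\hat x\in\operatorname{co}X$ satisfies $r(\hat x)\le r(x)+\delta\mathbf 1$.*

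*Proof* Since $F$ is compact, $\kappa<\infty$. Put $s(x)=1/\min_ig_i(x)$, and consider the triples $\gamma=(r(x),s(x)g(x),u)\in\Gamma$ with $x\in F$. Their vectors $z_\gamma=s(x)(\delta g(x)-f(x),g(x))$ form a compact set, whose convex hull is therefore closed.

Let $A$ be the set of these triples in one class, if it is nonempty. The second assertion of Lemma 3.4 gives finitely many points $x_k\in F$ and convex weights $\beta_k$ such that
$$\sum_k\beta_k\langle ub,(\mu+\delta\mathbf 1)g(x_k)-f(x_k)\rangle\ge0\quad\text{for all }(\mu,b,u)\in A.$$
Here the positive factors $s(x_k)$ have been absorbed into the weights. By concavity, $x^A=\sum_k\beta_kx_k$ satisfies $\langle ub,(\mu+\delta\mathbf 1)g(x^A)-f(x^A)\rangle\ge0$ for all these triples. Let $X$ consist of the points $x^A$.

Fix $x\in F$. Every nonzero $\lambda\ge0$ is a positive multiple of $u\,s(x)g(x)$ for some admissible $u$. By Lemma 2.2, a convex combination of the vectors $(r(x)+\delta\mathbf 1)g(x^A)-f(x^A)$ is nonnegative. By concavity, the same combination $\hat x$ of the points $x^A$ satisfies $f(\hat x)\le(r(x)+\delta\mathbf 1)g(\hat x)$. □

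## 5 Conclusions

We have strengthened the multiplier rule of Sun, Feng and Teo to one that is uniform over all solutions and tolerances with objective levels in $(0,R]^p$. It holds under (RCQC), and also under (B), which does not require closedness. At accuracy $\delta$, the worst-case number of multipliers has the exact order $\Phi(R/\delta,\kappa)^{p-1}$. The logarithm of the spread of the denominators thus determines where fractional problems lie between the convex order and the grid order. Our construction proves existence only. Computing lists of this size efficiently, and finding the best dependence of the constant on $p$, are not addressed here.
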